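# Sharp Approximation Error of Autonomous Sparse Mean-CVaR Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The autonomous sparse mean-CVaR model replaces an $\ell_0$ constraint by a quadratic tail penalty with parameter $\gamma$. Lin et al. (2024) bound the resulting error by $O(\sqrt\gamma)$. We determine the worst-case error up to absolute constants, jointly in $\gamma$, the number of assets, the sparsity $m$, the confidence level $c\geq 1/2$ and the weight of the return term, provided there are enough scenarios. For fixed $c$, the error is linear in $\gamma$ at first, then grows like $\gamma^{1/3}$, and finally saturates. We find the exact leading constants in the last two regimes, and the exact error in the first regime when the return term is absent. The upper bound is constructive: a randomized rounding turns any portfolio into a feasible $m$-sparse one.

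## 1. Introduction

Conditional value-at-risk (CVaR) averages the losses of a portfolio over its worst scenarios, and minimizing it is a linear program (Rockafellar & Uryasev, 2000). In practice, a manager often wants to hold at most $m$ of the $N$ available assets. This makes the problem combinatorial, and exact methods search over supports (Kobayashi et al., 2021).

Lin et al. (2024) propose the autonomous sparse mean-CVaR (ASMCVaR) model as a continuous substitute. It penalizes the squares of the $N-m$ smallest weights with coefficient $1/(2\gamma)$. Their main theorem bounds the error in the mean-CVaR objective by $\sqrt{2\tilde L^3\gamma}$, where $\tilde L$ grows linearly in $N-m$ and in the weight $\lambda$ of the return term. A standard Lipschitz argument gives a rate linear in $\gamma$ (Section 2.3), with a coefficient quadratic in $\lambda$. Neither estimate identifies the true size of the error.

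We identify it. The main idea is to drop a few of the smallest selected assets and use the freed positions to resample the tail. A tail of mass $s$ then costs about $\sqrt{s/m}$ instead of $s$. Our contributions are the following.

1. We prove an explicit upper bound that is $O(\gamma)$, grows at most linearly in $\lambda$, and stays bounded as $\lambda\to\infty$ (Theorem 3.3).
2. We prove a lower bound that matches it up to an absolute constant for every $\gamma$ and $\lambda$ (Theorem 3.5).
3. We compute exact constants in the linear, cube-root and saturated regimes (Theorem 3.7).
4. We give a rounding guarantee that applies to every portfolio, including those that are not global minimizers.

## 2. Preliminaries and Related Works

We fix the notation and then review the closest results.

### 2.1 CVaR

For an integrable loss $X$ and $\beta\in(0,1)$, let

$$C_\beta(X):=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\beta\,\mathbb E(X-\tau)_+\Big\}=\max\Big\{\mathbb E(\pi X):0\le\pi\le\frac1\beta,\ \mathbb E\pi=1\Big\}.\tag{1}$$

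The CVaR at confidence level $c$ is $C_\alpha$, where $\alpha:=1-c$. The functional $C_\beta$ is monotone, sublinear, nonincreasing in $\beta$, and at least the mean. A vector in $\mathbb R^T$ is viewed as a random variable on $T$ equally likely scenarios.

### 2.2 $\ell_0$-constrained Mean-CVaR Model and Its Tailed Approximation

Let $R\in\mathbb R^{T\times N}$ be the return matrix, with rows $r_t^\top$ and sample mean $\mu:=R^\top\mathbf 1/T$. Let $\Delta$ be the probability simplex in $\mathbb R^N$, and let $\Omega_m$ be the set of $m$-sparse vectors. For $\lambda\ge0$ and a target return $\rho$, put

$$F(w):=C_\alpha(-Rw)+\lambda(\mu^\top w-\rho)^2,\qquad F^{**}:=\min_{w\in\Delta\cap\Omega_m}F(w).$$

After its auxiliary CVaR variables are minimized out, the ASMCVaR model reads

$$\min_{w\in\Delta}\{\Psi(w):=F(w)+P(w)\},\qquad P(w):=\frac1{2\gamma}\operatorname{dist}(w,\Omega_m)^2.\tag{2}$$

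Throughout, $w^*$ denotes a global solution of (2). Since $P$ vanishes on $\Omega_m$,

$$0\le P(w^*)\le F^{**}-F(w^*).\tag{3}$$

The last quantity is $f(v^{**})-f(v^*)$ in the notation of Lin et al. (2024). Their Theorem 3.3 states that, for some constant $\tilde L$,

$$F^{**}-F(w^*)\le\sqrt{2\tilde L^3\gamma}.\tag{4}$$

### 2.3 Penalty Methods

Lu & Zhang (2013) and Tono et al. (2017) study the limit points of quadratic penalties for sparsity. Zhang et al. (2018) apply a related relaxation to portfolios. Gotoh et al. (2018) and Yagishita & Gotoh (2022) show that the $\ell_1$ norm of the tail is an exact penalty under smoothness or Lipschitz assumptions, and the latter work covers the simplex.

The Lipschitz argument also applies to (2). Suppose that moving a tail of mass $s$ to the selected assets costs at most $Ls$. Then (3) gives $s^2/(2\gamma(N-m))\le Ls$, so the error is at most $2L^2(N-m)\gamma$. We therefore regard the bare rate $O(\gamma)$ as standard. Here $L$ grows linearly in $\lambda$, and the argument misses the cube-root regime.

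### 2.4 Randomized Sparsification

Maurey's sampling method (Pisier, 1981) approximates a convex combination by $m$ terms with error of order $m^{-1/2}$. Random sign matrices give lower bounds for this problem (Mirrokni et al., 2017). Wang & Li (2026) obtain sharp covariance bounds for unbiased sparsification that preserves linear statistics, including a variant that keeps the heavy coordinates. These works concern sparsification itself and involve no penalty parameter.

We use the same ideas of sampling, keeping heavy coordinates and preserving a statistic. For the exact constants, we also use the projected random walk of Lovett & Meka (2015) and Bansal (2019), with a threshold chosen as in variance-optimal sampling (Cohen et al., 2011).

## 3. Sharp Error of the Tailed Approximation

In this section, we bound the error from above, construct matching instances, and compute the leading constants. Unless stated otherwise, $2\le m<N$.

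### 3.1 Upper Bound

**Definition 3.1 (Worst-Case Error).** Let $\zeta>0$ and $0\le\omega\le\zeta$. A return matrix is *admissible* if $|r_{ti}-r_{tj}|\le\zeta$ and $|\mu_i-\mu_j|\le\omega$ for all $t,i,j$. With all other parameters fixed, $\mathcal G$ is the supremum of $F^{**}-F(w^*)$ over admissible matrices and solutions $w^*$ of (2).

We abbreviate

$$n:=N-m,\quad \nu:=\frac nN,\quad x:=\zeta\gamma n,\quad \Lambda:=\lambda\omega^2,\quad \ell:=1+\ln\min\{1/\alpha,T\},$$

and define

$$E_1(k):=\zeta\min\Big\{x,\ x^{1/3}\Big(\frac km\Big)^{2/3},\ \sqrt{\frac{\nu k}{m}},\ \nu\Big\},\qquad E_2:=\frac\zeta m\min\{1,\Lambda\gamma n\}.$$

The *head* of a vector $w\ge0$ consists of its $m$ largest entries, with ties broken arbitrarily. The other entries form the *tail*, and $s(w)$ is their sum. For $w\in\Delta$, averaging and the Cauchy–Schwarz inequality give

$$s(w)\le\nu,\qquad P(w)\ge\frac{s(w)^2}{2\gamma n}=\frac{\zeta s(w)^2}{2x}.\tag{5}$$

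The next lemma, proved in Supplementary A.1, bounds the cost of removing the tail.

**Lemma 3.2.** *Let $R$ be admissible. For every $w\in\Delta$, there is a random $\tilde w\in\Delta\cap\Omega_m$ with $\mathbb EF(\tilde w)\le F(w)+\varphi(s(w))$, where*

$$\varphi(s):=3\zeta\min\Big\{s,\sqrt{\frac{s\ell}m}\Big\}+\min\Big\{\frac{2\zeta}m,\ s\sqrt{\frac{8\zeta\Lambda}m}\Big\}.$$

Comparing this cost with the penalty gives the upper bound.

**Theorem 3.3.** *Let $R$ be admissible and $E:=72\max\{E_1(\ell),E_2\}$. For every $w\in\Delta$, the rounding of Lemma 3.2 satisfies $\mathbb EF(\tilde w)\le\Psi(w)+E$. For $w=w^*$, it satisfies*

$$0\le F^{**}-F(w^*)\le\mathbb EF(\tilde w)-F(w^*)\le E.$$

*In particular, $\mathcal G\le E\le72\,\gamma n\zeta\max\{\zeta,\Lambda/m\}$.*

See Supplementary A.2 for the proof, which also gives $\mathcal G\le2\gamma n(2\zeta+\Lambda)^2$ when $m=1$. Since $\min\{a,1\}\le\sqrt a$, Theorem 3.3 implies (4).

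### 3.2 Matching Lower Bound

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, and put $h_\beta(d):=C_\beta(\epsilon_1+\dots+\epsilon_d)$. The following lemma provides markets in which every reduction of the tail mass is expensive. It is proved in Supplementary A.3.

**Lemma 3.4.** *Let $\alpha\le\beta\le\frac12$, $0<\eta\le\frac12$ and $0<\sigma\le\eta\nu/3$. Suppose that $\vartheta:=1-\frac{25}\beta\sqrt{m/T}>0$. Then there are an admissible $R$ with $\mu=\rho\mathbf 1$ and a minimizer $w^0$ of $F$ on $\Delta$ such that $P(w^0)\le\zeta\sigma^2/(2x)$ and*

$$F(w)-F(w^0)\ge\frac{\vartheta\zeta}2\min\Big\{\eta^2y,\ (1-\eta)^2\inf_{j\ge1}\Big(y+\frac jm\Big)\frac{h_\beta(2j)}{2j}\Big\}\tag{6}$$

*whenever $0<y\le\sigma$, $w\in\Delta$ and $s(w)\le\sigma-y$.*

**Theorem 3.5.** *Let $c\ge\frac12$, $T\ge10^4m$ and $\ell_0:=1+\ln\min\{1/\alpha,T/m\}$. Then*

$$\mathcal G\ge2\cdot10^{-5}\max\{E_1(\ell_0),E_2\}.$$

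*If also $T\ge m\min\{m,1/\alpha\}$, then, up to absolute constants,*

$$\mathcal G\asymp\zeta\min\Big\{x,\ x^{1/3}\Big(\frac\ell m\Big)^{2/3},\ \sqrt{\frac{\nu\ell}m},\ \nu\Big\}+\frac\zeta m\min\{1,\Lambda\gamma n\}.$$

See Supplementary A.4 for the proof. Some condition on $T$ is necessary. Indeed, $F(w)$ depends only on $Rw$, so Carathéodory's theorem gives $\mathcal G=0$ when $T<m$.

### 3.3 Exact Constants

Let $\kappa:=C_\alpha(Z)$ for a standard normal variable $Z$. Exact constants require a finer rounding, constructed in Supplementary A.5.

**Lemma 3.6.** *Let $R$ be admissible and $m\ge3$. Let $y\in\mathbb R^N$ satisfy $y\ge0$ and $\|y\|_1\le1$. Let $v\ge\min\{2s(y),\nu\}$ with $mv\ge1$. Then there is an $m$-sparse $\tilde y\ge0$ with $\mathbf 1^\top\tilde y=\mathbf 1^\top y$, $\mu^\top\tilde y=\mu^\top y$ and*

$$C_\alpha(R(y-\tilde y))\le\frac\zeta2\sqrt{\frac vm}\Big(\kappa+\frac K{\alpha(mv)^{1/4}}\Big),$$

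*where $K$ is an absolute constant.*

**Theorem 3.7.** *Fix $c\in[\frac12,1)$. In (ii) and (iii), all other parameters, including $\lambda$ and $\omega$, may vary subject to the stated limits.*

*(i) Linear regime. If $\lambda=0$, then $\mathcal G\le\zeta x=\zeta^2\gamma(N-m)$. Equality holds if in addition $\omega=\zeta$, $x\le1/(100m)$ and $T\ge2\cdot10^4m$.*

*(ii) Cube-root regime. If $mx\to\infty$, $x^2/(m\nu^3)\to0$ and $T/m\to\infty$, then*

$$\mathcal G=(1+o(1))\,\zeta\sqrt{\frac32}\,\Big(\frac{\kappa^4x}{4m^2}\Big)^{1/3}.$$

*(iii) Saturated regime. If $m,n\to\infty$, $x^2/(m\nu^3)\to\infty$ and $T/N\to\infty$, then*

$$\mathcal G=(1+o(1))\,\frac{\kappa\zeta}2\sqrt{\frac1m-\frac1N}.$$

See Supplementary A.6 for the proof.

Part (i) shows that $\tilde L$ in (4) must depend on $N$ even when $\lambda=0$. The value displayed in the proof of Lin et al. (2024) does not, because the shift of $\tau$ there omits a factor $N-m$. Restoring this factor leaves their statement intact.

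## 4. Parameter Setting

The bounds determine how small $\gamma$ must be for a worst-case tolerance $\delta$. Put

$$\gamma_\delta:=\frac{\delta}{(N-m)\,\zeta\max\{\zeta,\lambda\omega^2/m\}}.$$

By Theorem 3.3, $\gamma\le\gamma_\delta/72$ ensures $\mathcal G\le\delta$. Conversely, suppose that $c\ge\frac12$, $T\ge10^4m$ and $\delta<10^{-5}\zeta/m$. Theorem 3.5 and inequality (12) below show that $\mathcal G\le\delta$ forces $\gamma\le10^5\gamma_\delta$. For large $\lambda$, the correct scale of $\gamma$ is thus $\delta/\lambda$. The Lipschitz argument asks for $\delta/\lambda^2$, and (4) asks for $\delta^2/\lambda^3$.

## 5. Conclusion

We have determined the order of the worst-case error of the ASMCVaR model, together with its leading constants in three regimes. The same analysis gives a rounding that meets the sparsity and budget constraints exactly.

The numerical constants in Theorems 3.3 and 3.5 are not optimized, and the bound on $F^{**}-F(w^*)$ concerns global minimizers, as does (4). We do not determine the order for $m\le T<10^4m$. For $10^4m\le T<m\min\{m,1/\alpha\}$, our bounds differ through the logarithms $\ell$ and $\ell_0$.

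## A. Supplementary Materials

### A.1 Proof of Lemma 3.2

We use two observations. First, suppose that $w,w'\in\Delta$ both dominate a vector $u\ge0$. Then $w-u$ and $w'-u$ are nonnegative with mass $1-\|u\|_1$. Comparing their returns in each scenario gives

$$C_\alpha(-Rw')-C_\alpha(-Rw)\le\zeta(1-\|u\|_1).\tag{7}$$

Second, for $u\in\Delta$, the polytope $\{v\ge0:\mathbf 1^\top v=1,\ \mu^\top v=\mu^\top u\}$ has two equality constraints, so its vertices are $2$-sparse. Hence $u=\mathbb EV$ for a random $2$-sparse $V\in\Delta$ that always satisfies $\mu^\top V=\mu^\top u$.

Let $s:=s(w)$. If $s=0$, take $\tilde w=w$.

**Case $s\ge2/m$.** Put $j:=\lfloor sm/2\rfloor\ge1$, so that $sm/2\le2j\le sm$. Pool the tail with the $2j$ smallest head entries. The pool has mass $p\le s+2j/m\le2s$. Write $w=w'+pu$, where $u\in\Delta$ is the normalized pool and $w'$ is $(m-2j)$-sparse. With independent copies $V_i$ of the vector $V$ above, set

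$$\tilde w:=w'+\frac pj\sum_{i=1}^jV_i.$$

Then $\tilde w\in\Delta\cap\Omega_m$ and $\mu^\top\tilde w=\mu^\top w$. By (7), $F(\tilde w)-F(w)\le2\zeta s$.

Sublinearity also gives $F(\tilde w)-F(w)\le C_\alpha(X)$, where $X:=R(w-\tilde w)$. Each $r_t^\top V_i$ lies in an interval of length $\zeta$. Hoeffding's lemma therefore gives $\mathbb Ee^{\theta X_t}\le\exp(\theta^2p^2\zeta^2/(8j))$ for $\theta>0$. Every density in (1) is at most $\min\{1/\alpha,T\}\le e^\ell$, so Jensen's inequality gives

$$e^{\theta C_\alpha(X)}\le\frac{e^\ell}T\sum_te^{\theta X_t}.$$

Taking expectations and using Jensen's inequality again,

$$\mathbb EC_\alpha(X)\le\inf_{\theta>0}\Big\{\frac\ell\theta+\frac{\theta p^2\zeta^2}{8j}\Big\}=p\zeta\sqrt{\frac\ell{2j}}\le\zeta\sqrt{\frac{8s\ell}m}.$$

The expected cost is thus at most the first term of $\varphi(s)$.

**Case $0<s<2/m$.** Write $w=(1-s)a+sb$, where $a,b\in\Delta$ are the normalized head and tail. Fix $\theta\in[s,1]$.

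With probability $1-s/\theta$, output $a$. Otherwise, form $(1-\theta)a+\theta b$ and keep its entries on the $m-2$ largest positions of $w$. Replace the rest by a nonnegative $2$-sparse vector with the same mass and the same inner product with $\mu$. Both outputs lie in $\Delta\cap\Omega_m$.

By (7), the first output increases the CVaR by at most $\zeta s$. In the second, the kept part is dominated by $w$ and has mass at least $(1-\theta)(1-2/m)$. Its CVaR increase is therefore at most $\zeta(\theta+2(1-\theta)/m)$.

The return $\mu^\top\tilde w$ has mean $\mu^\top w$ and variance $s(\theta-s)(\mu^\top(b-a))^2\le s(\theta-s)\omega^2$. Consequently,

$$\mathbb EF(\tilde w)-F(w)\le2\zeta s+\psi(\theta),\qquad\psi(\theta):=\frac{2\zeta s}m\cdot\frac{1-\theta}\theta+\Lambda s(\theta-s).$$

The choice $\theta=s$ gives $\psi\le2\zeta/m$. If $\Lambda>0$, put $\theta_0:=\sqrt{2\zeta/(m\Lambda)}$. The choice $\theta=\min\{1,s+\theta_0\}$ gives

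$$\psi\le\frac{2\zeta s}{m\theta_0}+\Lambda s\theta_0=s\sqrt{\frac{8\zeta\Lambda}m}.$$

If $\Lambda=0$, the choice $\theta=1$ gives $\psi=0$. Taking the better choice bounds $\psi$ by the second term of $\varphi(s)$. Finally, $s\le\sqrt{2s/m}$, so $2\zeta s$ is at most the first term. ∎

### A.2 Proof of Theorem 3.3

We claim that $\varphi(s)\le E$ whenever $0\le s\le\nu$ and $s^2/(2\gamma n)\le\varphi(s)$. Let $\varphi_1$ and $\varphi_2$ be the two terms of $\varphi(s)$.

If $\varphi_1\ge\varphi_2$, then $s^2\le12x\min\{s,\sqrt{s\ell/m}\}$. Hence $s\le12x$ and $\sqrt{s\ell/m}\le(12x)^{1/3}(\ell/m)^{2/3}$. Together with $s\le\nu$, this gives $\varphi(s)\le2\varphi_1\le72E_1(\ell)$.

If $\varphi_1<\varphi_2$, then $s\le4\gamma n\sqrt{8\zeta\Lambda/m}$. Hence $\varphi(s)\le2\varphi_2\le64E_2$, which proves the claim.

For any $w\in\Delta$, the claim and (5) give $\varphi(s(w))\le\max\{P(w),E\}$. This proves the first assertion. For $w^*$, the hypothesis of the claim follows from (3), (5) and Lemma 3.2. This proves the second.

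When $m=1$, output the $j$th unit vector with probability $w_j$. By (7), the expected CVaR increase is at most $\zeta\sum_jw_j(1-w_j)\le2\zeta s(w)$. The return is unbiased with variance at most $\omega^2s(w)$. The argument of Section 2.3 now applies with $L=2\zeta+\Lambda$. ∎

### A.3 Proof of Lemma 3.4

**Step 1: Rademacher sums.** For $z\in\mathbb R^d$ and $\beta\le\frac12$, put $H_\beta(z):=C_\beta(\epsilon^\top z)$. This function is sublinear and invariant under permutations and sign changes. By symmetry and Khintchine's inequality (Szarek, 1976),

$$H_\beta(z)\ge H_{1/2}(z)=\mathbb E|\epsilon^\top z|\ge\|z\|_2/\sqrt2.\tag{8}$$

For a nonempty index set $I$, average the vector $|z|$ over sign changes outside $I$ and permutations of $I$. Convexity gives

$$H_\beta(z)\ge\frac{h_\beta(|I|)}{|I|}\sum_{i\in I}|z_i|.\tag{9}$$

In particular, $H_\beta(z)\ge\|z\|_\infty$, because $h_\beta(1)=1$.

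**Step 2: Reduction to $T$ scenarios.** We show that for all $d\ge1$ and $T\ge2$, there is a matrix $A\in\{-1,0,1\}^{T\times d}$ with zero column sums such that

$$C_\beta(Az)\ge\Big(1-\frac{12}\beta\sqrt{\frac dT}\Big)H_\beta(z)\qquad\text{for all }z\text{ and all }\beta\le\tfrac12.\tag{10}$$

Draw $T':=\lfloor T/2\rfloor$ independent sign vectors $\epsilon^t\in\{\pm1\}^d$. Let $g_{z,\tau}(\epsilon):=(\epsilon^\top z-\tau)_+$ for $\|z\|_2\le1$ and $|\tau|\le\sqrt d$. We apply symmetrization, followed by the contraction inequality for the $1$-Lipschitz map $(\cdot)_+$ (Ledoux & Talagrand, 1991). With further independent signs $\xi_t$, this gives

$$\mathbb E\sup_{z,\tau}\Big[\mathbb Eg_{z,\tau}-\frac1{T'}\sum_tg_{z,\tau}(\epsilon^t)\Big]\le\frac2{T'}\,\mathbb E\sup_{z,\tau}\sum_t\xi_t\big(z^\top\epsilon^t-\tau\big)\le4\sqrt{\frac d{T'}}.$$

Fix a realization whose supremum is at most this bound. Let $A$ have the rows $\pm\epsilon^t$, and one zero row if $T$ is odd. Apply the bound to $z$ and $-z$, and use $\mathbb Eg_{z,\tau}\le2\sqrt d$. We obtain

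$$\frac1T\sum_{t=1}^T((Az)_t-\tau)_+\ge\frac{2T'}T\Big(\mathbb Eg_{z,\tau}-4\sqrt{\frac d{T'}}\Big)\ge\mathbb Eg_{z,\tau}-8\sqrt{\frac dT}.$$

For $\|z\|_2\le1$, the minimum defining $C_\beta(Az)$ is attained at an entry of $Az$, which lies in $[-\sqrt d,\sqrt d]$. By homogeneity, $C_\beta(Az)\ge H_\beta(z)-\frac8\beta\sqrt{d/T}\,\|z\|_2$ for all $z$. Now (8) gives (10).

**Step 3: The market.** An affine map on $\Delta$ is the restriction of a linear map. Here and below, we therefore define $R$ by prescribing $Rw$ on $\Delta$.

Put $q:=\min\{m,n\}\ge m\nu$. Treat the first $m$ assets as singleton groups. Split the others into $q$ groups of size at most $\lceil n/q\rceil\le2n/q$. Let $\bar w\in\mathbb R^{m+q}$ be the vector of group sums of $w$. Let $w^0$ equal $(1-\sigma)/m$ on the first $m$ assets and $\sigma/n$ on the others. Then $P(w^0)\le\zeta\sigma^2/(2x)$. Define

$$b(w):=\sum_{i>m}w_i-\sigma,\qquad z(w):=\big((1-\eta)(\bar w-\bar w^0),\ \eta\,b(w)\big),\qquad Rw:=\rho\mathbf 1-\frac\zeta2Az(w),$$

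where $A$ satisfies (10) with $d=m+q+1\le3m$.

The values of $z$ at two unit vectors differ by at most $2$ in $\ell_1$ norm, and $\mu=\rho\mathbf 1$. Hence $R$ is admissible. Since $z(w^0)=0$,

$$F(w)-F(w^0)=\frac\zeta2C_\alpha(Az(w))\ge\frac{\vartheta\zeta}2H_\beta(z(w))\ge0.$$

**Step 4: The cost of reducing the tail.** Suppose that $s(w)\le\sigma-y$, and put $b:=b(w)$. If $|b|\ge\eta y$, then $H_\beta(z(w))\ge\eta^2y$, and (6) holds.

Otherwise, choose a set $J$ of exactly $m$ groups that covers the head of $w$. Write $\bar w(J)$ for the sum over $J$, and let $[m]:=\{1,\dots,m\}$. Then $\bar w(J)\ge1-\sigma+y$ and $\bar w([m])=1-\sigma-b$. The sets $I_+:=J\setminus[m]$ and $I_-:=[m]\setminus J$ have a common size $j$, and

$$\bar w(I_+)-\bar w(I_-)\ge y+b\ge(1-\eta)y.$$

In particular, $j\ge1$. Moreover,

$$\bar w^0(I_-)-\bar w^0(I_+)\ge j\Big(\frac{1-\sigma}m-\frac{2\sigma}q\Big)\ge\frac jm\Big(1-\frac{3\sigma}\nu\Big)\ge(1-\eta)\frac jm.$$

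Adding these inequalities shows that $z(w)$ has $\ell_1$ mass at least $(1-\eta)^2(y+j/m)$ on $I_+\cup I_-$. Inequality (9) completes the proof. ∎

### A.4 Proof of Theorem 3.5

**The term $E_1$.** Put $\beta:=\max\{\alpha,50\sqrt{m/T}\}\le\frac12$ and $k:=\lfloor\log_2(1/\beta)\rfloor\ge1$. Then $\vartheta\ge\frac12$. Since $\min\{1/\alpha,T/m\}\le2500/\beta^2$, we also have $\ell_0\le12k$.

We bound $h_\beta(d)$ by a block argument in the style of Montgomery-Smith (1990). Split $d$ signs into $k':=\min\{d,k\}$ blocks of size at least $d/(2k')$, with block sums $S_i$. The density $\prod_i(1+\operatorname{sgn}S_i)$ has mean $1$ and is at most $1/\beta$. By (1) and (8),

$$h_\beta(d)\ge\sum_i\mathbb E|S_i|\ge\tfrac12\min\{d,\sqrt{kd}\}.\tag{11}$$

Put $a:=k/m$. Apply Lemma 3.4 with

$$\eta=\tfrac12,\qquad y=\sigma=\tfrac1{32}\min\{x,\ x^{2/3}a^{1/3},\ \nu\}.$$

By (6), (11) and $y+j/m\ge2\sqrt{yj/m}$,

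$$F^{**}-F(w^0)\ge\frac\zeta{32}\min\{\sigma,\sqrt{\sigma a}\}.$$

The choice of $\sigma$ gives

$$F(w^*)-F(w^0)\le P(w^0)\le\frac{\zeta\sigma^2}{2x}\le\frac\zeta{64}\min\{\sigma,\sqrt{\sigma a}\}.$$

Both $x^{2/3}a^{1/3}$ and $\sqrt{xa}$ are weighted geometric means of $x$ and $x^{1/3}a^{2/3}$. Therefore

$$\mathcal G\ge\frac\zeta{64}\min\{\sigma,\sqrt{\sigma a}\}\ge\frac{E_1(k)}{2048}\ge\frac{E_1(\ell_0)}{24576}.$$

**The term $E_2$.** Since $\nu\ge1/(2m)$ and $\ell_0\ge1$,

$$E_1(\ell_0)\ge\frac\zeta2\min\{x,1/m\}.\tag{12}$$

If $\Lambda<2\zeta$, then $E_2\le\zeta\min\{x,1/m\}\le2E_1(\ell_0)$, and the lower bound follows.

Now assume $\Lambda\ge2\zeta$, and put $\theta:=\sqrt{\zeta/(4m\Lambda)}\le\frac14$. For $w\in\Delta$, define

$$t:=\sum_{i>m}w_i,\qquad z(w):=\Big(w_i-\frac{1-t}m\Big)_{i\le m}.\tag{13}$$

Take $A$ from (10) with $d=m$, so that $C_\alpha(Az)\ge C_{1/2}(Az)\ge\frac12\|z\|_\infty$. Set

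$$Rw:=\Big(\rho+\frac1{2\lambda}+\frac\omega2(t-\theta)\Big)\mathbf 1-\frac\zeta4Az(w).$$

Entries in one row differ by at most $\omega/2+\zeta/2$, and means differ by at most $\omega/2$. Thus $R$ is admissible. With $F_0:=-\rho-1/(4\lambda)$,

$$F(w)=F_0+\frac\Lambda4(t-\theta)^2+\frac\zeta4C_\alpha(Az(w)).$$

Let $w$ be $m$-sparse. If $t=0$ or $t\ge2\theta$, the quadratic term is at least $\Lambda\theta^2/4=\zeta/(16m)$. Otherwise $0<t<\frac12$, so one of the first $m$ weights vanishes and $\|z(w)\|_\infty\ge1/(2m)$. The last term is then at least $\zeta/(16m)$. Hence $F^{**}\ge F_0+\zeta/(16m)$.

On the other hand, portfolios that are constant on $[m]$ and on its complement give

$$F(w^*)-F_0\le\min_{0\le t\le1}\Big\{\frac\Lambda4(t-\theta)^2+\frac{t^2}{2\gamma n}\Big\}=\frac\zeta{16m}\cdot\frac2{2+\Lambda\gamma n}.$$

Subtracting yields $\mathcal G\ge E_2/48$.

Finally, $T\ge m\min\{m,1/\alpha\}$ implies $\ell\le2\ell_0$. The two-sided estimate then follows from Theorem 3.3. ∎

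### A.5 Proof of Lemma 3.6

All implied constants in this proof are absolute. Put $k:=mv$. We may assume $\|y\|_0>m$, since otherwise $\tilde y=y$ works.

**Step 1: The threshold.** By continuity, there is $g>0$ such that $\hat y_i:=\min\{y_i,g\}$ satisfies $\sum_i\hat y_i=(m-2)g$. In particular, $g\le1/(m-2)$. Put $V:=\sum_i\hat y_i(g-\hat y_i)$.

The tail contributes at most $g\,s(y)$ to $V$. The head contributes at most $g\sum_{\rm head}(g-\hat y_i)\le g(s(y)+2g)$. Separately, the Cauchy–Schwarz inequality gives

$$V\le(m-2)g^2-\frac{(m-2)^2g^2}N\le\frac1{m-2}-\frac1N.$$

Since $\nu/m=1/m-1/N$, the two estimates yield $V\le v/m+O(m^{-2})=(k+O(1))/m^2$.

**Step 2: The walk.** Start at $Y_0=y$. Call a coordinate *active* while it lies in $(0,g)$, and let $d_u$ be the number of active coordinates at time $u$. Let $\Pi_u$ be the orthogonal projection onto the vectors that are supported on the active coordinates and orthogonal to $\mathbf 1$ and $\mu$. For a standard Brownian motion $B$, run $dY_u=\Pi_u\,dB_u$ until the first time $U$ with $d_U\le2$.

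Before time $U$, we have $\operatorname{tr}\Pi_u\ge d_u-2\ge1$. There are at most $N$ stages with constant projection, and each ends in finite time almost surely.

The walk preserves $\mathbf 1^\top Y$, $\mu^\top Y$ and $\sum_i\min\{Y_i,g\}$. Hence $Y_U\ge0$ has at most $m-2$ entries that are at least $g$, and at most two other nonzero entries. It is therefore $m$-sparse.

**Step 3: Its quadratic variation.** Put $Q:=\int_0^U\operatorname{tr}\Pi_u\,du$ and $\Phi_u:=\sum_{i\text{ active}}Y_{u,i}(g-Y_{u,i})$. Itô's formula gives

$$\Phi_U+Q=V+M_U,$$

where $M$ is a martingale with $M_0=0$ and $d\langle M\rangle_u\le g^2d_u\,du\le3g^2\operatorname{tr}\Pi_u\,du$. Stopping at finite times and using monotone convergence gives $\mathbb EQ\le V$. It follows that

$$\mathbb E(Q-V)_+\le\mathbb E|M_U|\le g\sqrt{3V}=O(\sqrt k/m^2).$$

Let $D:=\lceil\sqrt k\rceil+1$. The time spent with $d_u>D$ is at most $Q/(D-1)$. Once $d_u\le D$, we have $\Phi_u\le Dg^2/4$, and the same identity bounds the expected remaining time by $Dg^2/4$. Thus $\mathbb EU=O(\sqrt k/m^2)$.

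**Step 4: Gaussian comparison.** Fix a scenario $t$, and let $X_u:=r_t^\top(y-Y_u)$. Subtracting a constant from $r_t$ puts its entries in $[-\zeta/2,\zeta/2]$ without changing $\Pi_ur_t$. Hence $\|\Pi_ur_t\|_2^2\le\zeta^2d_u/4$, and

$$\langle X\rangle_U\le\frac{\zeta^2}4(Q+2U).$$

With $a:=\frac\zeta2\sqrt{v/m}$, Steps 1 and 3 give $\mathbb E(\langle X\rangle_U-a^2)_+=O(a^2k^{-1/2})$.

Let $X'$ be the value of $X$ at the earlier of $U$ and the time when $\langle X\rangle$ reaches $a^2$. The Itô isometry gives $\mathbb E|X_U-X'|=O(ak^{-1/4})$.

By the Dambis–Dubins–Schwarz theorem (Revuz & Yor, 1999, Chapter V), a continuous martingale starting at zero is a Brownian motion run at its quadratic variation, possibly on an enlarged space. Thus $X'$ is a Brownian motion evaluated at a stopping time bounded by $a^2$. Optional stopping and Jensen's inequality give, for every $\tau$,

$$\mathbb E(X_U-\tau)_+\le\mathbb E(aZ-\tau)_++O(ak^{-1/4}).$$

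Choose $\tau$ to attain $C_\alpha(aZ)=a\kappa$ in (1), and average over the scenarios. We obtain

$$\mathbb EC_\alpha(R(y-Y_U))\le a\big(\kappa+O(\alpha^{-1}k^{-1/4})\big).$$

Some realization $\tilde y$ of $Y_U$ satisfies this bound. ∎

### A.6 Proof of Theorem 3.7

**Part (i), upper bound.** Move a small mass $\varepsilon$ from a positive tail entry $w_j^*$ to the head. By (7), $F$ increases by at most $\zeta\varepsilon$. The penalty decreases by at least $(2w_j^*\varepsilon-\varepsilon^2)/(2\gamma)$. Optimality forces $w_j^*\le\gamma\zeta$, so $s(w^*)\le x$. Applying (7) to the normalized head gives $\mathcal G\le\zeta x$.

**Part (i), lower bound.** Use the notation (13). Put $T_1:=\lfloor T/2\rfloor$, and take $A\in\mathbb R^{T_1\times m}$ from (10). Define the loss vector $-Rw$ by two blocks:

$$\zeta(x-t)\mathbf 1\in\mathbb R^{T-T_1},\qquad\frac\zeta4\big(Az(w)+(t-x)\mathbf 1\big)\in\mathbb R^{T_1}.$$

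Entries in one row of $R$ differ by at most $\zeta$, so $R$ is admissible. The first block has probability at least $\alpha$, so $F(w)\ge\zeta(x-t)$.

Next, form a mixture of three distributions on the scenarios:

- the uniform distribution on the first block, with weight $\frac16$;
- the uniform distribution on the second block, with weight $\frac34$;
- a distribution on the second block attaining $C_{1/2}(Az(w))$ in (1), with weight $\frac1{12}$.

Every scenario receives probability at most $2/T$. By (1) and $C_{1/2}(Az)\ge\frac12\|z\|_\infty$,

$$F(w)\ge\frac\zeta{24}\Big(t-x+\frac14\|z(w)\|_\infty\Big).$$

Suppose that $w_i\le t$ for some $i\le m$. Then $\|z(w)\|_\infty\ge(1-t)/m-t$, and hence $F(w)\ge\frac\zeta{24}(\frac1{4m}-x)\ge\zeta x$.

Otherwise, $[m]$ is the head and $s(w)=t$. In this case,

$$\Psi(w)\ge\zeta(x-t)+\frac{\zeta t^2}{2x}\ge\frac{\zeta x}2,$$

and an $m$-sparse $w$ has $t=0$, so that $F(w)\ge\zeta x$.

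Thus $F^{**}\ge\zeta x$, and $\Psi\ge\zeta x/2$ on $\Delta$. The portfolio with entries $(1-x)/m$ on $[m]$ and $x/n$ elsewhere has $F=0$ and $\Psi\le\zeta x/2$. It therefore solves (2), and $\mathcal G\ge\zeta x$.

**Part (ii), upper bound.** Put

$$\sigma_*:=\Big(\frac{3\sqrt3\,\kappa x}{4\sqrt m}\Big)^{2/3},\qquad D_*:=\kappa\zeta\sqrt{\frac{\sigma_*}{2m}}=\zeta\sqrt{\frac32}\Big(\frac{\kappa^4x}{4m^2}\Big)^{1/3}.$$

The hypotheses give $m\sigma_*\to\infty$ and $\sigma_*/\nu\to0$. In particular, $m\to\infty$. All $o(1)$ terms below are uniform over admissible matrices and solutions.

Suppose that $s:=s(w^*)\ge\sigma_*$. Let $w^{\rm tail}$ be $w^*$ with its head set to zero. Apply Lemma 3.6 to $y:=w^*-\frac13w^{\rm tail}$ with $v=4s/3$. The portfolio $w':=\tilde y+\frac13w^{\rm tail}$ has the same mean return as $w^*$, and

$$P(w')\le\frac19P(w^*),\qquad F(w')-F(w^*)\le(\kappa+o(1))\,\zeta\sqrt{\frac s{3m}}.$$

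The optimality of $w^*$ and (5) give

$$\frac89\cdot\frac{\zeta s^2}{2x}\le(\kappa+o(1))\,\zeta\sqrt{\frac s{3m}}.$$

Hence $s(w^*)\le(1+o(1))\sigma_*$ in all cases. Applying Lemma 3.6 to $w^*$ with $v=2\max\{s(w^*),\sigma_*\}$ gives $\mathcal G\le(1+o(1))D_*$.

**Part (ii), lower bound.** We use the limit

$$H_\alpha(z)/\|z\|_2\to\kappa\qquad\text{as }\|z\|_\infty/\|z\|_2\to0.\tag{14}$$

To see this, note that Lindeberg's theorem gives convergence of $\epsilon^\top z/\|z\|_2$ to $Z$ in distribution. Bounded second moments upgrade this to convergence in the Wasserstein-1 distance. By (1), $C_\alpha$ is $1/\alpha$-Lipschitz in that distance.

Fix $\eta\in(0,\frac14)$. Far enough along the sequence, Lemma 3.4 applies with $\beta=\alpha$ and $\sigma=(1-3\eta)\sigma_*$, and $\vartheta\to1$. Put

$$D:=\kappa\zeta\sqrt{\frac\sigma{2m}},\qquad P_0:=\frac{\zeta\sigma^2}{2x}=(1-3\eta)^{3/2}\sqrt{\frac{27}{32}}\,D.$$

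Let $y=u\sigma$ with $u\in[\eta,1]$, so that $my\to\infty$ uniformly in $u$. Using (8) for small $j$ and (14) for large $j$,

$$\Big(y+\frac jm\Big)\frac{h_\alpha(2j)}{2j}\ge\begin{cases}\frac12(my)^{1/4}\sqrt{y/m},&j\le\sqrt{my},\\[2pt](\kappa-o(1))\sqrt{2y/m},&j>\sqrt{my}.\end{cases}$$

Also, $\eta^2y/\sqrt{y/m}\to\infty$ and $(1-\eta)^2>1-2\eta$. Hence (6) eventually gives, for all $u\in[\eta,1]$,

$$F(w)-F(w^0)\ge(1-2\eta)D\sqrt u\qquad\text{whenever }s(w)=(1-u)\sigma.\tag{15}$$

Since $\sqrt u\,(2-u)\le\sqrt{32/27}$ on $[0,1]$, we have $u(2-u)P_0\le(1-3\eta)D\sqrt u$. By (5), every $w$ covered by (15) therefore satisfies

$$\Psi(w)\ge F(w^0)+(1-2\eta)D\sqrt u+(1-u)^2P_0>F(w^0)+P_0\ge\Psi(w^0).$$

It follows that $s(w^*)>(1-\eta)\sigma$, and so

$$F(w^*)-F(w^0)\le P_0-(1-\eta)^2P_0\le2\eta D.$$

Taking $u=1$ in (15) gives $F^{**}-F(w^0)\ge(1-2\eta)D$. Thus $\mathcal G\ge(1-4\eta)\sqrt{1-3\eta}\,D_*$ eventually. Letting $\eta\to0$ proves (ii).

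**Part (iii).** We have $m\nu\ge\frac12\min\{m,n\}\to\infty$. Lemma 3.6 with $y=w^*$ and $v=\nu$ gives the upper bound.

For the lower bound, let $w^0:=\mathbf 1/N$ and $Rw:=\rho\mathbf 1-\frac\zeta2A(w-w^0)$, where $A$ satisfies (10) with $d=N$. This matrix is admissible and has $\mu=\rho\mathbf 1$.

Let $w\in\Delta$ be supported in a set $J$ of size $m$. Averaging over permutations of $J$ gives $H_\alpha(w-w^0)\ge H_\alpha(z)$, where $z:=\mathbf 1_J/m-w^0$. Here $\|z\|_2^2=\nu/m$ and $\|z\|_\infty^2/\|z\|_2^2\le1/\min\{m,n\}$. By (10) and (14),

$$F^{**}-F(w^0)\ge(1-o(1))\frac{\kappa\zeta}2\sqrt{\frac\nu m}.$$

Finally, $F(w^*)-F(w^0)\le P(w^0)=\zeta\nu^2/(2x)=o(\zeta\sqrt{\nu/m})$. Subtracting proves (iii). ∎
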